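\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\trans}{^{\mathrm T}}
\newcommand{\R}{\mathbb R}
\newcommand{\calD}{\mathcal D}
\newcommand{\calG}{\mathcal G}
\newcommand{\calU}{\mathcal U}
\newcommand{\calJ}{\mathcal J}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{\Large The optimal number of summation rounds for\\ distributed principal support vector machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal support vector machines reduce the dimension of a predictor through the eigenvectors of a candidate matrix. When $n$ observations are stored in batches of size $m$, \citet{JYY} estimate this matrix by one round of averaging if $n=o(m^2)$, and by a multiple of $\log_2\log_m n$ rounds in general. We determine how far these requirements can be relaxed by any algorithm that communicates through sums of local messages. The messages may be arbitrary functions of the local data with $n^{o(1)}$ bits. Suppose that the dimension is fixed and the slice probabilities have H\"older smoothness $\alpha\ge0$. After any fixed number $B$ of rounds, the error caused by distributing the data is $m^{-\kappa_B/2}$ up to a factor $n^{o(1)}$, where
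\[
\kappa_0=1,\qquad \kappa_{B+1}=\max\{(1+\alpha)\kappa_B,\ 1+\kappa_B/2\}.
\]
We prove the lower bound near every regular distribution and give an algorithm that attains it. For Lipschitz probabilities, both the exponent in $n=o(m^2)$ and the count $\log_2\log_m n$ are optimal. For probabilities that are only continuous, no bounded number of rounds reaches the root-$n$ rate once $n\ge m^2$. The results extend to principal weighted support vector machines.
\end{abstract}

{\bf Key Words:} Distributed estimation; Lower bound; Pointer chasing; Principal support vector machine; Secure aggregation

\section{Introduction}

Sufficient dimension reduction looks for a $p\times d$ matrix $\beta$ such that a response $Y$ is independent of a predictor $X\in\R^p$ given $\beta\trans X$ \citep{Li91}. The principal support vector machines of \citet{LAL} cut the range of $Y$ at several points, fit a linear classifier at each cut, and collect the normal vectors in a candidate matrix. The leading eigenvectors of this matrix are the estimated directions. \citet{Shin} gave a weighted version for a binary response.

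\citet{JYY} studied these methods when $n$ observations are spread over $k$ machines, with $m=n/k$ on each. Their naive estimator averages the local candidate matrices, and its guarantee requires at least that $n=o(m^2)$. Their refined estimator adapts the smoothed Newton iteration of \citet{CLZ} and \citet{WYCL}. It is stated to match the pooled estimator after $\lceil C_0\log_2\log_m n\rceil$ iterations, for an unspecified constant $C_0$. Both algorithms use the local messages only through their sum, which is also the operation provided by all-reduce routines and by secure aggregation \citep{Bonawitz}. One may ask whether better messages could lift the restriction on $n$ or save rounds.

The lower bounds we know of do not answer this question. \citet{VCC} give necessary conditions on the number of machines for a particular averaging estimator in quantile regression. \citet{AS} bound the number of rounds for a structured class of optimization methods in high dimension. \citet{SSG} treat one round, with each observation an arbitrary smooth convex function. Lower bounds under secure aggregation, such as those of \citet{COCB} and \citet{Ullah}, concern the message length needed for a histogram or a mean. The closest bounds in method are the $\log\log n$ pass bounds for the exact median of a randomly ordered stream \citep{CJP,CCM}. In that model, however, one pass already gives nearly root-$n$ accuracy \citep{GM}. A lower bound at statistical accuracy must therefore use more than the shortness of the messages.

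In this paper we find the exact exponent for every fixed number of rounds. Let $\alpha\ge0$ be the H\"older smoothness of the conditional slice probabilities, and define
\begin{equation}\label{eq:kappa}
\kappa_0=1,\qquad \kappa_{B+1}=\max\{(1+\alpha)\kappa_B,\ 1+\kappa_B/2\}.
\end{equation}
Suppose that $n=m^\kappa$. If $\kappa<\kappa_B$, then $B$ rounds of sums with $O(\log n)$ bits reproduce the limit law of the pooled estimator. If $\kappa>\kappa_B$, then no algorithm with $B$ rounds of sums and $n^{o(1)}$ bits is even root-$n$ consistent throughout the model. Table~\ref{tab} lists some values. For Lipschitz probabilities $\kappa_B=2^B$, so neither requirement of \citet{JYY} can be improved in order. Both can be improved for smoother probabilities. Under continuity alone $\kappa_B=2-2^{-B}$, and the barrier $n=m^2$ survives any fixed number of iterations.

\begin{table}[ht]
\centering
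\caption{\it The exponent $\kappa_B$. With $B$ rounds one can pool about $m^{\kappa_B}$ observations.}\label{tab}
\medskip
\begin{tabular}{lccccc}
 & $B=1$ & $B=2$ & $B=3$ & $B=4$ & $B\to\infty$\\[3pt]
$\alpha=0$ & 1.5 & 1.75 & 1.875 & 1.9375 & 2\\
$\alpha=0.1$ & 1.5 & 1.75 & 1.925 & 2.1175 & $\infty$\\
$\alpha=0.5$ & 1.5 & 2.25 & 3.375 & 5.0625 & $\infty$\\
$\alpha=1$ & 2 & 4 & 8 & 16 & $\infty$\\
$\alpha=2$ & 3 & 9 & 27 & 81 & $\infty$
\end{tabular}
\end{table}

The lower bound is the main contribution. We encode the optimal hyperplane by a path in a tree, as was done for the median by \citet{GM} and \citet{CCM}. Each step of the path is a perturbation too weak for one machine to detect and too narrow to locate without the previous steps. The new ingredient is a representation of the law of a batch under which a sum over all machines can be simulated from a short list of partial sums. This lets us run an induction in the style of \citet{NW}, although the messages are nonlinear and the same data are used in every round.

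\section{Distributed principal support vector machines revisited}

Fix $\lambda>0$ and dividing points $q_1<\dots<q_{R-1}$, which split the range of $Y$ into $R$ slices. Let $\tilde Y^{(\ell)}$ equal $1$ if $Y>q_\ell$ and $-1$ otherwise. Write $\tilde x=(x\trans,-1)\trans$ for any vector $x$, and $\Sigma=\mathrm{var}(X)$. For $\theta=(\psi\trans,t)\trans$, the objective function is
\begin{equation}\label{eq:L}
L_\ell(\theta)=\psi\trans\Sigma\psi+\lambda E\big(1-\tilde Y^{(\ell)}\theta\trans\tilde X\big)^+ .
\end{equation}
Centering $X$, as \citet{LAL} do, changes only the intercept. Let $\psi_\ell(P)$ be the slope of the minimizer under the distribution $P$. The candidate matrix is
\[
M(P)=\sum_{\ell=1}^{R-1}\psi_\ell(P)\psi_\ell(P)\trans .
\]
The pooled estimator $\widehat M_n$ is its value at the empirical distribution. Throughout, $p$, $\lambda$ and the dividing points are fixed. The data are independent and identically distributed, and are stored in batches $\calD_1,\dots,\calD_k$ of size $m$. The central machine holds $\calD_1$.

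\begin{definition}
A \emph{summation algorithm} with $B$ rounds and $b\ge1$ bits uses an abelian group with at most $2^b$ elements. In round $r$ it reveals the group element
\[
S_r=\sum_{j=1}^kT_{j,r}(\calD_j,S_1,\dots,S_{r-1}),
\]
and its output is a function of $S_1,\dots,S_B$. The maps $T_{j,r}$ and the output rule are arbitrary measurable functions. All of them may also depend on $\calD_1$ and on random seeds.
\end{definition}

Thus local computation and broadcasts are free, and different machines may follow different rules. Some limit on $b$ is needed, since one real number can encode the whole sample. We allow $b=n^{o(1)}$, which covers any polylogarithmic number of sums computed to inverse polynomial precision. In fixed-point arithmetic, the naive estimator of \citet{JYY} is a summation algorithm with one round. So is any average of locally bias-corrected estimators. Their refined estimator uses one round for the sample mean and one for each iteration.

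\section{Lower bound for distributed estimation}

Let $P_0$ satisfy Assumptions A--D in the Appendix. These allow normal predictors and include the usual linearity condition. Put $U=\beta\trans X$ and fix an index $\ell_0$. The minimizer of $L_{\ell_0}$ has the form $(\beta\xi_0,t_0)$. Let $\calU\subset\R^d$ be a closed ball whose interior meets both margin hyperplanes $\{u:\xi_0\trans u-t_0=\pm1\}$.

Let $I_+$ and $I_-$ be the slices just above and below $q_{\ell_0}$, and let $p_\pm(u)=P_0(Y\in I_\pm\mid U=u)$. For a small function $g$ supported in $\calU$, define $P_g$ by
\begin{equation}\label{eq:Pg}
\frac{dP_g}{dP_0}=1+g(U)\varsigma,\qquad
\varsigma=\frac{1(Y\in I_+)}{p_+(U)}-\frac{1(Y\in I_-)}{p_-(U)} .
\end{equation}
This moves conditional probability $g(U)$ from one slice to the next. It changes neither the law of $X$ nor the fact that $Y$ depends on $X$ only through $U$. Let $\calG$ be the set of $g$ supported in $\calU$ with $\|g\|_{C^\alpha}\le\varepsilon$, equipped with the $C^\alpha$ metric.

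\begin{theorem}\label{thm:lower}
Let $P_0$ satisfy Assumptions A--D for some $\alpha\ge0$, and let $\varepsilon>0$ be sufficiently small. Fix $B$, and let $n=mk\to\infty$ in any manner. Let $\widetilde M$ be the output of any sequence of summation algorithms with $B$ rounds and $b=n^{o(1)}$ bits. Put
\[
e_n(g,\delta)=P_g\big\{\|\widetilde M-M(P_g)\|>m^{-\kappa_B/2}n^{-\delta}\big\}.
\]
\begin{enumerate}
\item[(i)] For every $\delta>0$, $\sup_{g\in\calG}e_n(g,\delta)\to1$.
\item[(ii)] For all $g$ in a countable intersection of dense open subsets of $\calG$, we have $\limsup_n e_n(g,\delta)=1$ for every $\delta>0$.
\item[(iii)] Suppose that $d\ge2$, and that $\nu$ is a unit eigenvector of $M(P_0)$ with a simple eigenvalue and $\nu\trans\psi_{\ell_0}(P_0)\ne0$. Then (i) and (ii) also hold for estimating the corresponding eigenprojection of $M(P_g)$.
\end{enumerate}
\end{theorem}

The algorithm may know $P_0$, $\beta$ and the law of $X$. By Baire's theorem, part (ii) gives failure at a dense set of distributions that do not depend on $n$. In part (iii), every eigenvector with a positive eigenvalue satisfies $\nu\trans\psi_{\ell_0}\neq0$ for some $\ell_0$.

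The targets here are those of the limit theorems of \citet{JYY}, namely the candidate matrix and its eigenvectors. When $M(P_0)$ has rank $d$, its column space is the same throughout $\calG$, so the theorem makes no claim about that space. Moment methods such as sliced inverse regression can often estimate it in one round. When $R=2$ and $d\ge2$, the matrix has rank one, and part (iii) does bound the error of the estimated subspace.

\section{Optimal distributed estimation}

We now attain the bound. The cuts are handled in parallel, so we drop $\ell$. The pooled objective has the subgradient
\[
G_n(\theta)=2\diag(\hat\Sigma,0)\theta-\lambda n^{-1}\sum_{i=1}^n\tilde Y_i\tilde X_i1(\tilde Y_i\theta\trans\tilde X_i<1).
\]
Let $G_{\rm loc}$ be the same function computed from $\calD_1$. One round of sums gives $\hat\Sigma$ and the values of $G_n$ at any fixed number of points. All transmitted numbers are rounded to multiples of $n^{-2}$ and added modulo $n^3$.

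Let $\omega\to\infty$ with $\omega\le\log m$, and set
\[
\varrho(h)=\min\{h^{1+\alpha},(h/m)^{1/2}\},\qquad
h_1=\omega m^{-1/2},\qquad h_{r+1}=\omega\{\varrho(h_r)+n^{-1/2}\}.
\]
Start from the fit $\hat\theta_{(0)}$ on $\calD_1$. In round $r$, consider the cube $\hat\theta_{(r-1)}+[-h_r,h_r]^{p+1}$. Evaluate $G_n$ on the grid with $q+1$ equally spaced points along each side, where $q=\max(1,\lceil\alpha\rceil)$. Let $\calJ$ denote tensor product polynomial interpolation on this grid, and put
\begin{equation}\label{eq:surrogate}
\widetilde G=
\begin{cases}
\calJ G_n,& h_r^{1+\alpha}\le(h_r/m)^{1/2},\\
G_{\rm loc}+\calJ(G_n-G_{\rm loc}),&\text{otherwise.}
\end{cases}
\end{equation}
Let $\hat\theta_{(r)}$ minimize $\|\widetilde G\|$ over a finite $n^{-1}$-net of the cube. After $B$ rounds, form the candidate matrix $\widetilde M_{(B)}$ from the slopes.

The first line of \eqref{eq:surrogate} is a higher order form of the Newton step used by \citet{CLZ}, \citet{WYCL} and \citet{JYY}. The second is a form of the local surrogate of \citet{SSZ} and \citet{JLY}. The search over a net serves to keep the proof short and is not meant as a practical solver.

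\begin{theorem}\label{thm:upper}
Suppose that Assumptions A--D hold, $B\ge1$ is fixed and $m\to\infty$. The procedure above is a summation algorithm with $B$ rounds and $O(\log n)$ bits. For a constant $C$ depending only on $\alpha$ and $B$,
\[
\widetilde M_{(B)}-\widehat M_n=O_P\big(\omega^Cm^{-\kappa_B/2}\big)+o_P(n^{-1/2}).
\]
If $n=o(m^{\kappa_B})$ and $\omega$ grows slowly enough, then $\widetilde M_{(B)}$ and its eigenprojections for simple eigenvalues have the same root-$n$ limit laws as their pooled counterparts.
\end{theorem}

The two theorems give the following threshold.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:lower}, let $\log_mn\to\kappa\in[1,\infty]$. If $\kappa<\kappa_B$, some summation algorithm with $B$ rounds and $O(\log n)$ bits is asymptotically equivalent to $\widehat M_n$ at every $P_g$, $g\in\calG$. If $\kappa>\kappa_B$, every summation algorithm with $B$ rounds and $n^{o(1)}$ bits fails to be root-$n$ consistent at a dense set of $g\in\calG$.
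\end{corollary}

Apart from the boundary values $\kappa=\kappa_B$, the number of rounds needed is therefore $\lceil\log_{1+\alpha}\kappa\rceil$ when $\alpha\ge1/2$. In the Lipschitz case, no bias correction extends one-round averaging to $n=m^{2+c}$ with $c>0$, and no summation algorithm can work with $C_0<1$ for all $\kappa$.

When $\alpha=0$, the count is $\lceil\log_2\{1/(2-\kappa)\}\rceil$ for $1<\kappa<2$, and it is unbounded for $\kappa\ge2$. Normal predictors with continuous positive slice probabilities satisfy Assumptions 1--5 of \citet{JYY}; see Remark~\ref{rem}. Take $\kappa\ge2$ and intersect the sets in Theorem~\ref{thm:lower}(ii) over $B$. This gives one such distribution at which their refined estimator, computed in fixed-point arithmetic, is not root-$n$ consistent for any fixed number of iterations. Their Theorem 3 therefore needs a further smoothness assumption, such as the Lipschitz condition used in the proof of their Lemma 2. No other summation algorithm can avoid such an assumption.

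We do not determine the $n^{o(1)}$ factor at the boundary. When $\log_mn\to\infty$, our results show that the number of rounds must diverge, but do not give its growth rate.

\section{Extensions to principal weighted support vector machines}

For $Y\in\{-1,1\}$ and fixed weights $\pi_1,\dots,\pi_R\in(0,1)$, \citet{Shin} replace \eqref{eq:L} by
\[
L_\ell(\theta)=\psi\trans\Sigma\psi+\lambda E\big\{w_\ell(Y)(1-Y\theta\trans\tilde X)^+\big\},
\qquad w_\ell(1)=1-\pi_\ell,\quad w_\ell(-1)=\pi_\ell .
\]
The candidate matrix sums over $\ell=1,\dots,R$. The two classes play the role of the slices, so that $I_\pm=\{\pm1\}$ in \eqref{eq:Pg}. A perturbation now enters all $R$ objectives. Assumption E lets us move one minimizer while the others stay fixed.

\begin{theorem}\label{thm:weighted}
For principal weighted support vector machines, Theorem~\ref{thm:upper} holds under Assumptions A--D. Theorem~\ref{thm:lower} and Corollary~\ref{cor} hold under Assumptions A--E.
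\end{theorem}

\section{Appendix}

\subsection{Regularity Conditions}

The space $C^0$ consists of the bounded continuous functions with the supremum norm. For $\alpha>0$, a function in $C^\alpha$ has bounded derivatives up to order $\lceil\alpha\rceil-1$, and those of the highest order are H\"older with exponent $\alpha+1-\lceil\alpha\rceil$. Thus $\alpha=1$ means Lipschitz.

\medskip\noindent
\textit{Assumption} A. $X$ has a positive, infinitely differentiable density $f_X$. The density and all its derivatives decay faster than any power of $\|x\|$.

\medskip\noindent
\textit{Assumption} B. For a $p\times d$ matrix $\beta$ of rank $d$, $Y$ is independent of $X$ given $U=\beta\trans X$, and $E(X\mid U)$ is affine in $U$.

\medskip\noindent
\textit{Assumption} C. For each slice $I$, the function $u\mapsto P(Y\in I\mid U=u)$ is positive and belongs to $C^\alpha$.

\medskip\noindent
\textit{Assumption} D. $\psi_\ell(P)\ne0$ for every $\ell$.

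\medskip\noindent
\textit{Assumption} E (weighted case only). Neither margin hyperplane of the index $\ell_0$ coincides with a margin hyperplane of another index.

\begin{remark}\label{rem}
Assumption B always holds with $\beta=I_p$. An example with $d=2$ is $X\sim N(0,I_p)$ and $Y=x_1+\sigma(\sin x_2+Z)$, with $Z$ an independent standard normal variable. Assumptions A--C hold for every $\alpha$. For small $\sigma$, a large multiple of $x_1-q_\ell$ has smaller hinge risk than every constant. Moving toward it from $\psi=0$ lowers the hinge risk to first order and raises the penalty to second order, so D holds.

Suppose that $X$ is normal and $\pi(x)=P(\tilde Y^{(\ell)}=\tilde y\mid X=x)$ is positive and continuous. Assumptions 1 and 2 of \citet{JYY} are then immediate. The function in their Assumptions 3 and 4 is
\[
\frac{E\{X\pi(X)\mid\psi\trans X=u,\delta\trans X=v\}\,f(u\mid v)}{E\{\pi(X)\mid\delta\trans X=v\}},
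\]
where $f(u\mid v)$ is a normal density. The numerator is continuous in $u$ and bounded by $C(1+|v|)$. The denominator cancels on integration against the law of $\delta\trans X$ given $\tilde Y^{(\ell)}=\tilde y$. This verifies both assumptions, and the same argument without the factor $X$ verifies their Assumption 5.
\end{remark}

\subsection{Proofs of Theorems}

The letter $C$ denotes constants that do not depend on $m$ or $n$. Entropy and mutual information are measured in bits. The three lemmas are proved in the last subsection.

\begin{lemma}\label{lem:basic}
Under Assumptions A--D, each $L_\ell$ has a unique minimizer, and its slope lies in the column space of $\beta$. Near the minimizer, the Hessian of $L_\ell$ exists, is positive definite and is of class $C^\alpha$. For small $\varepsilon$, every $P_g$ with $g\in\calG$ satisfies A--D, and its minimizers depend continuously on $g$.
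\end{lemma}

The lower bound rests on the following problem on a tree. Fix $\delta>0$, put $D=\lceil10/\delta\rceil$, and define
\begin{equation}\label{eq:N}
N_r=\{1+(d+1)N_1\cdots N_{r-1}\}^D\,\lceil b\log^2n\rceil,\qquad r=1,\dots,B+1.
\end{equation}
The tree has levels $0,\dots,B+1$. A node $v$ of level $r-1$ has children $(v,1),\dots,(v,N_r)$. Since $B$ and $D$ are fixed, there are $n^{o(1)}$ nodes. Each node $v$ other than a leaf carries a label $a_v$, the index of one of its children. The labels are independent and uniform. They define a path from the root $v_0$ by $v_{r+1}=(v_r,a_{v_r})$.

\begin{proposition}\label{prop:tree}
For each labelled node $v$, let $\tau_v$ map its possible labels into $[-1,1]^{d+1}$. Let $\phi_v$ be an $\R^{d+1}$-valued function of $(X,Y)$, each of whose coordinates $\phi$ satisfies
\begin{equation}\label{eq:small}
E_0\phi=0,\qquad \|\phi\|_\infty\le Cn^{-\delta},\qquad mE_0\phi^2\le Cn^{-2\delta}.
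\end{equation}
Given the labels $a$, draw the data from the density $1+\sum_v\tau_v(a_v)\trans\phi_v$ with respect to $P_0$. Then the probability that a summation algorithm with $B$ rounds and $b=n^{o(1)}$ bits outputs the leaf $v_{B+1}$ tends to zero.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: a line of possible minimizers.}
By Lemma~\ref{lem:basic} we may write $\psi=\beta\xi$ and minimize $L_{\ell_0}$ over $\vartheta=(\xi\trans,t)\trans\in\R^{d+1}$. Let $\vartheta_0$ be the minimizer under $P_0$. Take $e=(e_1\trans,-3/4)\trans$ with $e_1\neq0$ so short that $1/2\le e\trans\tilde u\le1$ on $\calU$. For part (iii), also require $\nu\trans\beta e_1=0$, which is possible because $d\ge2$. Put $\vartheta(s)=\vartheta_0+se$.

Let $\Gamma_g(s)$ be the gradient of the objective in $\vartheta$ under $P_g$, evaluated at $\vartheta(s)$. With $f$ the density of $U$, we have $\Gamma_g=\Gamma_0-\Xi g$, where
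\begin{equation}\label{eq:Xi}
\Xi g(s)=\lambda\int g(u)\,\tilde u\,\big[1\{\vartheta(s)\trans\tilde u<1\}+1\{\vartheta(s)\trans\tilde u>-1\}\big]f(u)\,du .
\end{equation}
The next lemma changes this gradient by a prescribed constant on a short interval.

\begin{lemma}\label{lem:bump}
For sufficiently small $s_0>0$, all $|c|\le s_0$ and all $0<w\le s_0$, there is a smooth map $\chi_{c,w}:\R^d\to\R^{d+1}$ supported in $\calU$ with the following properties. For $z\in\R^{d+1}$ and $|s|\le s_0$,
\[
\Xi(z\trans\chi_{c,w})(s)=
\begin{cases}z,&|s-c|\le w,\\0,&|s-c|\ge4w.\end{cases}
\]
Moreover, uniformly in $c$ and $w$,
\[
\|\chi_{c,w}\|_\infty\le C/w,\qquad \|\chi_{c,w}\|_{C^\alpha}\le C/w^{1+\alpha},\qquad E_0\|\chi_{c,w}(U)\|^2\le C/w.
\]
\end{lemma}

We have $\Gamma_0(0)=0$. By Lemma~\ref{lem:basic}, we may assume that $\Gamma_0$ is Lipschitz on $[-s_0,s_0]$, with constant $C_1$.

\emph{Step 2: embedding the tree.}
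Put $w_0=s_0$ and $\rho_0=n^{-\delta}m^{-1/2}$. For $l\ge1$, put
\begin{equation}\label{eq:scales}
w_l=\frac{\rho_{l-1}}{8N_l},\qquad \rho_l=n^{-\delta}\min\{w_l^{1+\alpha},(w_l/m)^{1/2}\}.
\end{equation}
Give the root the position $0$. If $v$ has level $l$ and position $c_v$, give $(v,i)$ the position $c_v+8iw_{l+1}$.

The children of $v$ lie within $\rho_l$ of $c_v$. For large $n$, all its descendants lie within $2\rho_l\le w_l$ of $c_v$. By induction, distinct nodes of level $l$ are at least $8w_l$ apart. Hence a leaf that does not descend from $v$ is at least $7w_l$ from $c_v$. Define
\[
g_a=\sum_{l=0}^B\ \sum_{v\text{ of level }l}\big\{\Gamma_0(c_{(v,a_v)})-\Gamma_0(c_v)\big\}\trans\chi_{c_v,w_l}.
\]
Each term has $C^\alpha$ norm at most $C\rho_l/w_l^{1+\alpha}\le Cn^{-\delta}$. There are $n^{o(1)}$ terms, so $\max_a\|g_a\|_{C^\alpha}\to0$.

Let $s_a$ be the position of $v_{B+1}$. By Lemma~\ref{lem:bump}, only the nodes on the path contribute to $\Xi g_a(s_a)$, and their contributions telescope:
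\[
\Xi g_a(s_a)=\sum_{l=0}^B\{\Gamma_0(c_{v_{l+1}})-\Gamma_0(c_{v_l})\}=\Gamma_0(s_a).
\]
Thus $\Gamma_{g_a}(s_a)=0$. By convexity, the minimizer under $P_{g_a}$ is exactly $\vartheta(s_a)$. For $\ell\ne\ell_0$, the law of $(X,\tilde Y^{(\ell)})$ is unchanged, and so is $\psi_\ell$.

The family $P_{g_a}$ has the form required in Proposition~\ref{prop:tree}, with
\[
\tau_v(i)=\frac{\Gamma_0(c_{(v,i)})-\Gamma_0(c_v)}{C_1\rho_l},\qquad
\phi_v=C_1\rho_l\,\chi_{c_v,w_l}(U)\,\varsigma .
\]
Indeed, $E_0(\varsigma\mid X)=0$, and $\varsigma$ is bounded when $U\in\calU$. Also $\rho_l/w_l\le Cn^{-\delta}$ and $m\rho_l^2/w_l\le Cn^{-2\delta}$. These facts give \eqref{eq:small}.

\emph{Step 3: from the leaf to the target.}
Write $\psi=\psi_{\ell_0}(P_0)$. Then $M(P_{g_a})=M(s_a)$, where
\[
M(s)=M(P_0)-\psi\psi\trans+(\psi+s\beta e_1)(\psi+s\beta e_1)\trans .
\]
The derivative $M'(0)=\beta e_1\psi\trans+\psi e_1\trans\beta\trans$ is nonzero. In part (iii), $M'(0)\nu=(\psi\trans\nu)\beta e_1$ is nonzero and orthogonal to $\nu$. Differentiating the eigenvalue equation then shows that the eigenprojection also has a nonzero derivative. In both cases the targets at $s$ and $s'$ near zero differ by at least a constant times $|s-s'|$.

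Distinct leaves are at least $8w_{B+1}$ apart. By \eqref{eq:kappa}, \eqref{eq:scales} and induction,
\[
w_{B+1}\ge m^{-\kappa_B/2}n^{-C_2\delta}
\]
for large $n$, where $C_2$ depends only on $\alpha$ and $B$. An estimate with error at most $m^{-\kappa_B/2}n^{-(C_2+1)\delta}$ therefore identifies the leaf. By Proposition~\ref{prop:tree}, this has probability $o(1)$ on average over $a$. Since $\delta$ is arbitrary, we conclude that
\begin{equation}\label{eq:local}
\text{for every $\delta>0$ there are $g_n\to0$ in $C^\alpha$ with $e_n(g_n,\delta)\to1$.}
\end{equation}
This proves (i) for both targets.

\emph{Step 4: fixed distributions.}
For small $\varepsilon$, Lemma~\ref{lem:basic} shows that every $P_g$ satisfies the hypotheses used for $P_0$, with the same ball $\calU$. Perturbing $P_g$ by $g'$ gives $P_{g+g'}$. Hence \eqref{eq:local} also holds with $g_n\to g$ whenever $\|g\|_{C^\alpha}<\varepsilon$. It follows that each set
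\[
\mathcal O_i=\{g\in\calG:\ e_n(g,1/i)>1-1/i\text{ for some }n\ge i\}
\]
is dense. For fixed $n$, the law of the sample is continuous in $g$ in total variation, and the target is continuous in $g$. So $e_n(\cdot,1/i)$ is lower semicontinuous and $\mathcal O_i$ is open. Every $g\in\bigcap_i\mathcal O_i$ satisfies (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Stack the $\phi_v$ in one vector $\phi$, and the $\tau_v(a_v)$ in one vector $\tau\in[-1,1]^N$, where $N=n^{o(1)}$. A batch has density $\Lambda_\tau=\prod_{i=1}^m\{1+\tau\trans\phi(X_i,Y_i)\}$ with respect to $P_0^m$. We first replace it by a polynomial in $\tau$ of bounded degree.

\begin{lemma}\label{lem:poly}
For large $n$ there are functions $\eta_\zeta$ of a batch, indexed by multi-indices with $1\le|\zeta|\le D$, such that $E_0\eta_\zeta=0$ and $\sum_\zeta\|\eta_\zeta\|_\infty\le\epsilon:=n^{-\delta/5}$. With $\bar\Lambda_\tau=1+\sum_\zeta\tau^\zeta\eta_\zeta$, we have, uniformly in $\tau\in[-1,1]^N$,
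\[
E_0|\Lambda_\tau-\bar\Lambda_\tau|=O(n^{-2}),\qquad E_0|\Lambda_\tau-1|=o(1).
\]
\end{lemma}

At a cost of $o(1)$ in total variation, we may assume that $\calD_1$ has law $P_0^m$ and the other batches have density $\bar\Lambda_\tau$. Then $\calD_1$ and the seeds are independent of $a$, and we fix their values. All bounds below are uniform in these values.

Let $Z$ take values in a finite set. Write $\Delta(Z\mid V)$ for the expected total variation distance between the law of $Z$ given $V$ and the uniform law. This quantity does not decrease when $V$ is enlarged. It changes by at most $2\gamma$ when the law of $(Z,V)$ changes by $\gamma$ in total variation.

Put $\Pi_r=(S_1,\dots,S_r)$, and let $a^{(-r)}$ consist of the labels outside level $r$. We show by induction that
\begin{equation}\label{eq:ind}
\Delta\big(a_{v_r}\mid a^{(-r)},\Pi_r\big)=o(1),\qquad r=0,\dots,B.
\end{equation}
For $r=B$, this bounds the probability of finding the leaf by $1/N_{B+1}+o(1)$, as required. The case $r=0$ is trivial. Let $r\ge1$. Write $x$ for the labels of level $r-1$, $y$ for those of level $r$, and $a^\circ$ for the rest. The node $v=v_{r-1}$ is determined by $a^\circ$.

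\emph{Step 1: a mixture representation.}
Collect terms according to the coordinates of $\tau$ that belong to level $r-1$:
\[
\bar\Lambda_\tau=1+\sum_{i=1}^Qc_i(x)H_i,\qquad Q\le\{1+(d+1)N_1\cdots N_{r-1}\}^D .
\]
Here the $c_i(x)\in[-1,1]$ are the monomials of degree at most $D$ in those coordinates, including the constant. Each $H_i$ is a function of a batch with $E_0H_i=0$ and $|H_i|\le\epsilon$. It depends on the labels only through $(a^\circ,y)$. Choose signs $\sigma_{il}(x)\in\{-1,1\}$ with $c_i(x)=\sum_{l\ge1}2^{-l}\sigma_{il}(x)$. Then
\[
\bar\Lambda_\tau=(1-Q\epsilon)+\sum_{i=1}^Q\sum_{l\ge1}\epsilon2^{-l}\big\{1+\sigma_{il}(x)H_i/\epsilon\big\}.
\]
The functions $1\pm H_i/\epsilon$ are probability densities, and $Q\epsilon=n^{-\delta/5+o(1)}$.

We can therefore generate the batches $j\ge2$ independently as follows. Machine $j$ receives the mark $(i,l)$ with probability $\epsilon2^{-l}$, and otherwise is unmarked. An unmarked machine draws its batch from $P_0^m$. A machine with mark $(i,l)$ draws two independent batches $\calD_j^\pm$ with densities $1\pm H_i/\epsilon$, and uses the one selected by $\sigma_{il}(x)$.

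Let $A$ be the list of marks, and let $W$ consist of $A$ and all the pairs $\calD_j^\pm$. Then $A$ is independent of $a$, and the law of $W$ given $a$ does not depend on $x$.

\emph{Step 2: the transcript says little about $W$.}
We use a standard comparison with an erasure channel \citep{PW}. Condition on $a$. Given its batch, a machine is unmarked with probability
\[
(1-Q\epsilon)/\bar\Lambda_\tau(\calD_j)\ge1-2Q\epsilon .
\]
Let $J$ contain each machine independently with probability $2Q\epsilon$, independently of the data. By the last display, $W$ can be generated from $(J,\calD_J)$ and fresh randomness, leaving all machines outside $J$ unmarked. Since the batches are independent, every fixed set $J$ satisfies
\[
I(\Pi_{r-1};\calD_J\mid a)\le\sum_{j\in J}I(\Pi_{r-1};\calD_j\mid a,\calD_2,\dots,\calD_{j-1}).
\]
Averaging over $J$ and using the chain rule gives
\[
I(\Pi_{r-1};W\mid a)\le2Q\epsilon\,Bb=o(1).
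\]
By Pinsker's inequality, we may make $W$ and $\Pi_{r-1}$ independent given $a$ at a cost of $o(1)$ in total variation. After this change $W$ is generated from $(a^\circ,y)=a^{(-(r-1))}$ alone, so it adds no information about $a_v$. The induction hypothesis therefore gives, under the law before the change,
\begin{equation}\label{eq:pointer}
\Delta(a_v\mid a^\circ,y,\Pi_{r-1},W)=o(1).
\end{equation}

\emph{Step 3: a short list of partial sums.}
Let $\pi=(s_1,\dots,s_{r-1})$ be a possible transcript. Let $F^\pi$ be the list of group elements
\[
\sum_{j\text{ with mark }(i,l)}T_{j,t}(\calD_j^\pm,s_1,\dots,s_{t-1}),
\]
with one entry for each mark that occurs, each sign and each $t\le r$. This is a function of $\pi$ and $W$. Put $F=F^{\Pi_{r-1}}$. The expected number of marks that occur is at most $Q\sum_{l\ge1}\min(1,k2^{-l})\le Q(\log_2n+2)$. By \eqref{eq:N}, the entropy satisfies
\begin{equation}\label{eq:entropy}
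\mathrm H(\Pi_{r-1},F\mid A)=O(Qb\log n)=o(N_r).
\end{equation}

Condition on $(a^\circ,A)$. The event $\Pi_r=(\pi,s_r)$ says that
\[
\sum_jT_{j,t}(\calD_j,s_1,\dots,s_{t-1})=s_t\qquad\text{for all }t\le r.
\]
The marked machines contribute the sum of those entries of $F^\pi$ that the signs $\sigma_{il}(x)$ select. This is where we use that messages are added. The unmarked batches are independent of $(a,W)$. Hence the probability of the event given $(a,W)$ is a function $\Psi(\pi,s_r,x,F^\pi)$. Since $x$ is independent of $(y,W)$,
\[
P\{x,y,\Pi_r=(\pi,s_r),F=z\}=P(x)\,\Psi(\pi,s_r,x,z)\cdot P(y,F^\pi=z).
\]
This factorization shows that $y$ is independent of $(x,S_r)$ given $V=(a^\circ,A,\Pi_{r-1},F)$.

\emph{Step 4: the next label stays hidden.}
Let $\Delta_i(V)\in[0,1]$ be the total variation distance between the law of $a_{(v,i)}$ given $V$ and the uniform law. The pair $(a^{(-r)},\Pi_r)$ is a function of $(V,x,S_r)$. By Step 3,
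\[
\Delta\big(a_{v_r}\mid a^{(-r)},\Pi_r\big)\le E\Delta_{a_v}(V)\le\frac1{N_r}\sum_{i=1}^{N_r}E\Delta_i(V)+\Delta(a_v\mid V).
\]
The last term is $o(1)$ by \eqref{eq:pointer}, because $V$ is a function of $(a^\circ,\Pi_{r-1},W)$. Given $(a^\circ,A)$, the labels $a_{(v,i)}$ are independent and uniform. Therefore
\[
\sum_iI(a_{(v,i)};\Pi_{r-1},F\mid a^\circ,A)\le\mathrm H(\Pi_{r-1},F\mid A).
\]
By the inequalities of Pinsker and Jensen, the average of the $E\Delta_i(V)$ is at most $\{\mathrm H(\Pi_{r-1},F\mid A)/N_r\}^{1/2}$. This is $o(1)$ by \eqref{eq:entropy}, which proves \eqref{eq:ind}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each round sums a fixed number of quantities whose totals are $O_P(n)$. So $O(\log n)$ bits suffice, and overflow has vanishing probability. Rounding changes $G_n$ by $O_P(n^{-2})$, which is negligible below.

Fix a cut. Let $\theta_0$ be the population minimizer, $G$ the population gradient and $H=G'(\theta_0)$. Write
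\[
G_n=G+G_n(\theta_0)+R_n,\qquad G_{\rm loc}=G+G_{\rm loc}(\theta_0)+R_{\rm loc}.
\]
The central limit theorem gives $G_n(\theta_0)=O_P(n^{-1/2})$. We claim that, for deterministic $h\to0$,
\begin{equation}\label{eq:osc}
\sup_{\|\theta-\theta_0\|\le h}\|R_n(\theta)\|=O_P\{(h/n)^{1/2}\},\qquad
\sup_{\|\theta-\theta_0\|\le h}\|R_{\rm loc}(\theta)\|=O_P\{(h/m)^{1/2}\}.
\end{equation}
A VC-subgraph class with envelope $\bar F$ satisfies $E\sup_\varphi|(E_n-E)\varphi|\le C(E\bar F^2/n)^{1/2}$, where $E_n$ is the sample average and $C$ depends only on the VC index \citep[Theorems 2.6.7 and 2.14.1]{VW}. Apply this to the coordinates of
\[
\tilde Y\tilde X\{1(\tilde Y\theta\trans\tilde X<1)-1(\tilde Y\theta_0\trans\tilde X<1)\}.
\]
An envelope is $\|\tilde X\|\,1(|1-\tilde Y\theta_0\trans\tilde X|\le h\|\tilde X\|)$. Its second moment is $O(h)$, as one sees from Assumptions A and D by summing over dyadic ranges of $\|\tilde X\|$. The penalty contributes only $O_P(hn^{-1/2})$ to $R_n$. This proves the first bound, and the second is the same bound with $m$ observations.

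Integrating $G_n$ along a segment and using \eqref{eq:osc}, we find that the pooled objective $\hat L$ satisfies
\[
n\{\hat L(\theta_0+n^{-1/2}z)-\hat L(\theta_0)\}=n^{1/2}G_n(\theta_0)\trans z+z\trans Hz/2+o_P(1)
\]
for each $z$. The minimizer of a convex process with such an expansion differs by $o_P(1)$ from that of the quadratic \citep[Basic Corollary]{HP}. Hence the pooled minimizer is
\[
\hat\theta_n=\theta_0-H^{-1}G_n(\theta_0)+o_P(n^{-1/2}).
\]
Likewise $\hat\theta_{(0)}-\theta_0=O_P(m^{-1/2})$. By the inverse function theorem, with probability tending to one there is a point $\theta^*$ near $\theta_0$ with $G(\theta^*)=-G_n(\theta_0)$. It satisfies $\theta^*=\hat\theta_n+o_P(n^{-1/2})$.

Suppose that $\hat\theta_{(r-1)}-\theta^*=o_P(h_r)$, as is true for $r=1$. Since $h_r\ge\omega n^{-1/2}$, with probability tending to one the cube of round $r$ contains $\theta^*$ and lies within $Ch_r$ of $\theta_0$. The operator $\calJ$ reproduces polynomials of degree $q$, and its norm for the supremum norm depends only on $p$ and $q$. Taylor's theorem and Lemma~\ref{lem:basic} give $\calJ G-G=O(h_r^{1+\alpha})$ on the cube.

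The difference $\widetilde G-\{G-G(\theta^*)\}$ equals $\calJ G-G+\calJ R_n$ in the first case of \eqref{eq:surrogate}. It equals $R_{\rm loc}+\calJ(R_n-R_{\rm loc})$ in the second. In both cases it is uniformly $O_P\{\varrho(h_r)+(h_r/n)^{1/2}\}$. Near $\theta_0$, the norm $\|G(\theta)-G(\theta^*)\|$ lies between two positive multiples of $\|\theta-\theta^*\|$. Comparing $\hat\theta_{(r)}$ with the net point nearest to $\theta^*$ gives
\[
\hat\theta_{(r)}-\theta^*=O_P\{\varrho(h_r)\}+o_P(n^{-1/2})=o_P(h_{r+1}),
\]
which continues the induction.

It remains to bound $\varrho(h_B)$. The function $\varrho$ is increasing, with $\varrho(h)\le h$ for $h\le1$ and $\varrho(ch)\le c^{1+\alpha}\varrho(h)$ for $c\ge1$. Also $\varrho(m^{-\kappa_{r-1}/2})=m^{-\kappa_r/2}$. It follows that $h_r\le\omega^C\max(m^{-\kappa_{r-1}/2},n^{-1/2})\to0$ and
\[
\varrho(h_B)\le\omega^C\max\{m^{-\kappa_B/2},\varrho(n^{-1/2})\}.
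\]
If $n\ge m^{\kappa_{B-1}}$, the maximum is its first term. Otherwise $n^{1/2}\varrho(n^{-1/2})$ is at most $m^{-\alpha/2}$ when $\alpha>0$, and at most $m^{-(2-\kappa_{B-1})/4}$ when $\alpha=0$. Both are negative powers of $m$, so $\omega^C\varrho(n^{-1/2})=o(n^{-1/2})$. The theorem follows because the candidate matrix and its simple eigenprojections are smooth functions of the slopes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
The weights multiply the contributions of the two classes by positive constants. The proofs of Lemma~\ref{lem:basic}, Lemma~\ref{lem:bump} and Theorem~\ref{thm:upper} are unaffected apart from these constants. In the proof of Theorem~\ref{thm:lower}, we need only check that $g_a$ leaves the minimizers with $\ell\ne\ell_0$ fixed.

By Assumption E, the points $u_{\sigma,i}$ in the proof of Lemma~\ref{lem:bump} can be chosen off the margin hyperplanes of all $\ell\ne\ell_0$. Take the supports of the functions $g_{\sigma,i}$ small enough to avoid these hyperplanes. At the minimizer of $L_\ell$, both indicators in \eqref{eq:Xi} are then constant on each support. By \eqref{eq:half}, $\int g_{\sigma,i}\tilde uf=0$, so the gradient of $L_\ell$ at that point remains zero. Finally, Assumption E persists throughout $\calG$ for small $\varepsilon$ by continuity, so Step 4 also applies.
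\end{proof}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The objective is convex. It is coercive because $\Sigma$ is positive definite and both classes have positive probability. The penalty is strictly convex in $\psi$, so the optimal slope is unique.

We next use the argument of \citet{LAL}. Replace $\theta\trans\tilde X$ by $E(\theta\trans\tilde X\mid U)$, which is affine in $U$. This does not increase the variance. Since $E(X\mid U,Y)=E(X\mid U)$, Jensen's inequality shows that it does not increase the hinge risk. Hence the optimal slope lies in the column space of $\beta$.

For $\psi\neq0$, the Hessian is
\[
2\diag(\Sigma,0)+\frac{\lambda}{\|\psi\|}\sum_{y=\pm1}\int_{\theta\trans\tilde x=y}\tilde x\tilde x\trans\,P(\tilde Y^{(\ell)}=y\mid X=x)f_X(x)\,dS(x),
\]
where $dS$ is surface measure. Solve $\theta\trans\tilde x=y$ for a coordinate of $x$ whose coefficient is nonzero. The integrand becomes a $C^\alpha$ function of $\theta$, with a norm that decays rapidly in the remaining coordinates. So the Hessian is locally $C^\alpha$. The first term is positive definite except along the intercept axis. The second is positive semidefinite, and positive along that axis. The Hessian is thus positive definite, and the minimizer is unique.

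Assumptions A and B hold for $P_g$ by construction. Assumption C holds for small $\varepsilon$, because $p_\pm$ are bounded below on $\calU$. The objectives under $P_g$ and $P_{g'}$ differ by at most $C\|g-g'\|_\infty(1+\|\theta\|)$. A unique minimizer of a convex function is stable under locally uniform convex approximation. Applied at $g=0$, this gives Assumption D for small $\varepsilon$. Applied at each $g\in\calG$, it gives continuity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bump}]
For each $\sigma\in\{-1,1\}$, choose affinely independent points $u_{\sigma,1},\dots,u_{\sigma,d}$ in the interior of $\calU$ on the hyperplane $\vartheta_0\trans\tilde u=\sigma$. The $2d$ vectors $\tilde u_{\sigma,i}$ span $\R^{d+1}$. Let the columns of $O$ be an orthonormal basis of $\xi_0^\perp$. Near $u_{\sigma,i}$, use the affine coordinates
\[
y_1=\vartheta(c)\trans\tilde u-\sigma,\qquad y_2=O\trans(u-u_{\sigma,i}).
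\]
For small $c$, their absolute Jacobian $J_c$ is bounded above and away from zero. Their origin $u_{\sigma,i}(c)$ tends to $u_{\sigma,i}$ as $c\to0$.

Let $K$ be smooth, odd and supported in $1<|y|<2$, with $\int_0^\infty K=1$ and $\int_0^\infty yK(y)\,dy=0$. Let $\varphi$ be a smooth probability density on $\R^{d-1}$ with mean zero and small support; it is omitted when $d=1$. Define
\[
g_{\sigma,i}(u)=\frac{J_c\,K(y_1/w)\,\varphi(y_2)}{w\,f(u)} .
\]
For small $s_0$, this function is supported in a small neighborhood of $u_{\sigma,i}$. The density $f$ is smooth and positive by Assumption A. So the derivatives of $g_{\sigma,i}$ of order $j$ are $O(w^{-1-j})$, and its support has volume $O(w)$. This gives the three norm bounds for $g_{\sigma,i}$. Since $\tilde u$ is affine in $(y_1,y_2)$, the moment conditions give
\begin{equation}\label{eq:half}
\int_{y_1>0}g_{\sigma,i}\,\tilde u\,f\,du=\tilde u_{\sigma,i}(c)=-\int_{y_1<0}g_{\sigma,i}\,\tilde u\,f\,du .
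\end{equation}

On the support we have $w<|y_1|<2w$ and
\[
\vartheta(s)\trans\tilde u-\sigma=y_1+(s-c)\,e\trans\tilde u .
\]
This is at most $4s_0<2$ in absolute value. Hence the indicator in \eqref{eq:Xi} that belongs to the opposite margin is constant, and contributes zero by \eqref{eq:half}. If $|s-c|\ge4w$, the displayed quantity has the sign of $s-c$, and so $\Xi g_{\sigma,i}(s)=0$. If $|s-c|\le w$, it has the sign of $y_1$, and so $\Xi g_{\sigma,i}(s)=-\sigma\lambda\tilde u_{\sigma,i}(c)$.

The matrix with these $2d$ columns has a right inverse that is bounded uniformly in $|c|\le s_0$. The corresponding linear combinations of the $g_{\sigma,i}$ are the coordinates of $\chi_{c,w}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
By \eqref{eq:small},
\[
E_0\Lambda_\tau^2=\{1+E_0(\tau\trans\phi)^2\}^m\le\exp(CN^2n^{-2\delta})=1+o(1).
\]
Since $E_0\Lambda_\tau=1$, this gives $E_0(\Lambda_\tau-1)^2=o(1)$.

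Let $\mathcal E$ be the event that, for every coordinate of $\phi$, its sum over the batch is at most $n^{-\delta/2}$ in absolute value and its sum of squares is at most $n^{-\delta}$. Bernstein's inequality and \eqref{eq:small} give $P_0^m(\mathcal E^c)\le3N\exp(-n^{\delta/2}/C)$.

For complex $z$ we have $|1+z|\le\exp(\mathrm{Re}\,z+|z|^2/2)$. On $\mathcal E$, every complex $\tau$ with $\|\tau\|_\infty\le n^{\delta/4}$ therefore satisfies
\[
|\Lambda_\tau|\le\exp\big(Nn^{-\delta/4}+N^2n^{-\delta/2}/2\big)\le2
\]
for large $n$. Expand $\Lambda_\tau=1+\sum_{|\zeta|\ge1}\tau^\zeta\eta^*_\zeta$. Cauchy's estimate gives $|\eta^*_\zeta|\le2n^{-\delta|\zeta|/4}$ on $\mathcal E$. There are at most $N^j$ multi-indices of degree $j$. With $\gamma=Nn^{-\delta/4}=o(n^{-\delta/5})$, we get $\sum_{|\zeta|=j}\|\eta_\zeta^*1_{\mathcal E}\|_\infty\le2\gamma^j$.

Put $\eta_\zeta=\eta^*_\zeta1_{\mathcal E}-E_0(\eta^*_\zeta1_{\mathcal E})$ for $1\le|\zeta|\le D$. These functions have mean zero, and $\sum_\zeta\|\eta_\zeta\|_\infty=O(\gamma)\le n^{-\delta/5}$. Let $Z_\tau=1_{\mathcal E}\sum_{1\le|\zeta|\le D}\tau^\zeta\eta_\zeta^*$. By the choice of $D$ and the Cauchy--Schwarz inequality,
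\[
E_0|\Lambda_\tau-1-Z_\tau|\le2\sum_{j>D}\gamma^j+\big\{E_0(\Lambda_\tau-1)^2\,P_0^m(\mathcal E^c)\big\}^{1/2}=O(n^{-2}).
\]
In particular $E_0Z_\tau=O(n^{-2})$. Since $\bar\Lambda_\tau=1+Z_\tau-E_0Z_\tau$, the lemma follows.
\end{proof}

\end{document}
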